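# Scan or Spread: AdamW Finds the Globally Optimal Attention in 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are trained with AdamW, but theories of how attention selects tokens mostly treat gradient descent on structured data. We analyze full-batch AdamW on the 1-layer Transformer of Tian, Wang, Chen and Du, with attention and decoder trained together. For a single query token, we prove that AdamW approaches the **globally optimal margin on every separable dataset**, although the loss is non-convex. The guarantee is non-asymptotic and allows any sequence length, any overlap between classes and any ratio of learning rates. We then identify the learned attention and show that it cancels token frequency. On $K$ generic, fully overlapping sequence classes, as weight decay vanishes, AdamW keeps all but at most $K-1$ tokens. Gradient descent keeps fewer than $K(K+1)/2$, however large the vocabulary. Finally, global margin maximization becomes NP-hard if the decoder is measured in the Euclidean norm, or if several queries share its rows.

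## 1 Introduction

The tokens that a Transformer attends to are chosen by training. Tian et al. [1] studied this choice in a 1-layer model trained by SGD. They assume long sequences, no positional encoding, weakly correlated classes and a fast decoder. They found that attention favors tokens that are both distinctive and frequent, and then nearly freezes. Their experiments also show that Adam picks different tokens, and they left its analysis open.

Two questions remain. Does joint training find the best attention pattern, or can it stop at a poor one? And is the preference for a few frequent tokens a property of attention, or of the optimizer? We address both in the model of [1].

**Global Optimality.** Weight decay confines AdamW to a box of parameters. With one query token, AdamW reaches the largest margin attainable in that box, up to an explicit additive error (Theorem 1). The only requirement on the data is that the model can separate it. With several queries, the guarantee covers all attention logits and all decoder rows that are not shared between queries.

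**Frequency Cancellation.** The learned weight of a token is inversely proportional to its frequency (Theorem 2). For sequence classes built from distinct tokens and identically distributed common tokens, attention becomes uniform over the distinct ones (Corollary 1).

**Scan or Spread.** When every token can occur in every class, gradient descent with vanishing weight decay keeps a number of tokens that is independent of the vocabulary size. AdamW spreads attention over almost the whole vocabulary (Theorem 3).

Global optimality comes from a convex structure that the model has in the $\ell_\infty$ geometry of AdamW. In the Euclidean geometry, even approximating the best margin is NP-hard (Theorem 4).

**Comparison with the closest works.** Xie and Li [2] show that if AdamW converges, its limit is a KKT point of a box-constrained problem. Gronich and Vardi [3] show that Adam reaches a KKT point of the $\ell_\infty$ margin problem on smooth homogeneous networks, assuming directional convergence and a positive limiting margin. Global margin optimality of Adam is known for linear predictors [4]. To our knowledge, Theorem 1 is the first such guarantee for Adam-type training of softmax attention together with its decoder. It makes no assumption on the trajectory.

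## 2 Related Works

**Implicit Bias of Attention.** Tarzanagh et al. [5, 6] connect attention with max-margin token separation, through regularization paths, local convergence, and global convergence under further conditions. Vasudeva et al. [7] give rates on structured data, including for joint training. Other analyses fix the decoder [8, 9] or train the layers in stages [10]. JoMA [11] predicts, for linear activations, a single winning token selected by frequency times discriminancy. Varre et al. [12] prove that gradient flow makes a single value–softmax unit one-hot. These works concern Euclidean gradient methods.

**Tools from Optimization.** Our change of variables comes from fractional programming [13]. Lemma 1 is a gradient domination inequality, analogous to those for policy gradient [14]. The Frank–Wolfe view of AdamW and the amortized bound on its updates are due to [2], and we reprove the version we need. The idea of bounding the difference between Adam and sign descent by a multiple of the loss follows [4]. The counting argument in Theorem 3(b) resembles the one for supports of optimal designs [15].

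## 3 Problem Setting

**Notation.** There are $M$ tokens and $K\ge2$ possible next tokens. The symbol $\circ$ is the entrywise product, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms.

**1-Layer Transformer Architecture.** We use the parameterization $\theta=(Y,Z)$ of [1]. The decoder $Y\in\mathbb R^{M\times K}$ has rows $y_l$, and the attention logits $Z\in\mathbb R^{M\times M}$ have rows $z_m$. A sample $(x,m,n)$ consists of a nonzero vector $x\in\mathbb R^M_{\ge0}$ of contextual token counts, a query token $m$ and a next token $n$. The model computes
$$
f=\frac{x\circ e^{z_m}}{\|x\circ e^{z_m}\|_p},\qquad o=Y^\top f,\qquad \alpha=\mathrm{softmax}(o).
$$
We call $f$ the *attention pattern*. The case $p=2$ is the normalized model of [1], and $p=1$ is plain softmax attention. Section 4 covers both. Later sections take $p=2$.

**Objective.** For a data distribution $\mathcal D$, the loss and the margin are
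$$
L(\theta)=\mathbb E_{\mathcal D}[\ell],\quad \ell=-\log\alpha_n,\qquad \mathrm{mar}(\theta)=\min_{(x,m,n)}\ \min_{k\ne n}\,(o_n-o_k).
$$

### 3.1 Data Generation

$\mathcal D$ is any finitely supported distribution, and $\pi_{\min}$ is its smallest positive mass. This includes every finite training set. A fixed additive positional bias is also included, since it only reweights the counts.

The *sequence classes* of [1] are a special case. There is one sample for each next token $n$, with $x_{nl}=\mathbb P(l|n)$. A token is *distinct* if it occurs in exactly one class, and *common* if it occurs in several.

We call a token *shared* if it occurs in the contexts of two different queries. With a single query, no token is shared. Distinct tokens are never shared.

### 3.2 Optimizer

We use full-batch AdamW [16] with $0\le\beta_1\le\beta_2<1$ and $\epsilon>0$. Let $\mu_0=v_0=0$ and $g_t=\nabla L(\theta_t)$. Entrywise,
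$$
\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$
$$
\hat\mu_t=\frac{\mu_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad u_t=\frac{\hat\mu_t}{\sqrt{\hat v_t}+\epsilon},
$$
$$
Y_{t+1}=Y_t-\eta_Y\,(u_t^Y+Y_t/B),\qquad Z_{t+1}=Z_t-\eta_Z\,(u^Z_t+Z_t/C).
$$
The weight decay coefficients are $1/B$ and $1/C$, where $B,C\ge1$. They define the box
$$
\mathcal B=\{\theta:\ \|Y\|_\infty\le B,\ \|Z\|_\infty\le C\}.
$$
Let $\tau$ and $\bar\tau$ be the smaller and the larger of $\eta_Y/B$ and $\eta_Z/C$. Put
$$
A=BC\sqrt M,\qquad \Lambda=\log(e+A/\epsilon),\qquad \Gamma=\sqrt{(1-\beta_1)/(1-\beta_2)}.
$$

### 3.3 Assumptions

**Assumption 1.** The initial point $\theta_1$ lies in $\mathcal B$, and $\bar\tau^2/\tau\le c\,e^{-4C}/(A^2\Lambda)$. Here $c>0$ is a sufficiently small constant depending only on $\beta_1,\beta_2$.

This allows zero initialization. For any ratio $\eta_Y/\eta_Z$, the second condition holds once both rates are small enough.

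## 4 Joint Dynamics of $Y$ and $Z$

Let $Y_{\mathcal S}$ be the decoder rows of the shared tokens. Our benchmarks are
$$
L^\star=\max_{Y_{\mathcal S}}\ \min_{\text{other parameters}}L(\theta),\qquad
\gamma_C=\min_{Y_{\mathcal S}}\ \max_{\text{other parameters}}\mathrm{mar}(\theta).
$$
The first ranges over $\mathcal B$, and the second over $\|Y\|_\infty\le1$, $\|Z\|_\infty\le C$. **With a single query, these are the global minimum of the loss and the global maximum of the margin on their boxes.**

For a single query and strictly positive count vectors $x_i$, put $R=\max_{i,j,l}x_{il}/x_{jl}$. Otherwise put $R=\infty$. Define
$$
\chi=\min\big\{e^{4C},\ eR^2(1+\log K+2B\sqrt M)\big\}.
$$
Finally, let $\mathrm{Gap}(\theta)=\max_{\theta'\in\mathcal B}\langle\nabla L(\theta),\theta-\theta'\rangle$. On $\mathcal B$, it vanishes exactly at KKT points.

**Lemma 1 (Gradient domination).** *If $\theta,\theta^*\in\mathcal B$ have the same shared rows, then*
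$$
L(\theta)\le\chi L(\theta^*)+e^{4C}\,\mathrm{Gap}(\theta).
$$

The proof moves toward $\theta^*$ in the variables $w_l=e^{z_l}$ and $w_ly_l$. In the original variables, different tokens then move at very different speeds. A box permits this because it constrains each token separately. A Euclidean ball does not.

**Theorem 1 (Global optimality of AdamW).** *Let $\mathcal D$ be arbitrary and let Assumption 1 hold. Put $\epsilon'=2e^{4C}\Gamma\epsilon M(K\eta_Y+M\eta_Z)/\tau$. Then every iterate lies in $(1+A^{-2})\mathcal B$, and the following hold.*

- **(a)** *For all $t\ge0$,*
$$
L(\theta_{t+1})\le \exp\!\big(-\tfrac12t\tau e^{-4C}\big)L(\theta_1)+2\chi L^\star+\epsilon'.
$$
- **(b)** *Let $D=\log(8K\chi/\pi_{\min})$. If $B\gamma_C\ge D$ and $\epsilon'\le e^{-2B\sqrt M}$, then for all $t\ge6e^{4C}B\sqrt M/\tau$,*
$$
\frac{\mathrm{mar}(\theta_{t+1})}{B}\ \ge\ \gamma_C-\frac DB .
$$

The proofs are in Appendix A. We call the iterates in (b) *late iterates*.

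Since $D\le4C+\log(8K/\pi_{\min})$, the error vanishes with the decoder's weight decay. Taking $\tau=\bar\tau$ gives accuracy $\delta<\gamma_C$ in a number of steps polynomial in $M$, $e^C$, $1/\delta$ and $\log(K/\pi_{\min})$.

When $R<\infty$, we have $D=O(\log B)$ for every $C$. In that case the error vanishes even if both layers use the same learning rate and the same weight decay.

## 5 The Limit of Self-attention

Consider a single query, with samples $(x_i,n_i)$ and $\gamma_C>0$. Write $w=e^z$ and $N_i=\|x_i\circ w\|_2$. A *maximizer* is a pair $(Y,z)$ attaining $\gamma_C$. A sample is *tight* if its margin equals $\gamma_C$ at every maximizer.

**Theorem 2 (Frequency cancellation).**

- **(a)** *As $B\to\infty$ with $C$ fixed, every limit point of the late iterates $(Y_t/B,z_t)$ is a maximizer. Tight samples exist, and each has the same attention pattern at all maximizers.*
- **(b)** *There are multipliers $a_{ik}\ge0$, indexed by $k\ne n_i$ and not all zero, with the following property. Put $a_i=\sum_ka_{ik}$ and $r_i=\sum_ka_{ik}(e_{n_i}-e_k)$. At every maximizer,*
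$$
w_l=\mathrm{clip}_{[e^{-C},\,e^C]}\left(\frac{\big\|\sum_ix_{il}\,r_i\big\|_1}{\gamma_C\sum_ia_i\,x_{il}^2/N_i}\right)\tag{1}
$$
*whenever the denominator is positive.*
- **(c)** *Suppose all $x_{il}>0$. As $B,C\to\infty$ in any manner, the late iterates $w_t/\|w_t\|_1$ converge to a vector $w^\infty$ that depends only on the data. It satisfies (1) without clipping, with suitable multipliers and with $\gamma_\infty=\lim_C\gamma_C$. Multiplying all counts of any token by a positive constant leaves the limiting attention patterns unchanged.*

The fraction in (1) is homogeneous of degree $-1$ in the counts of token $l$. Away from the clipping thresholds, the attention $x_{il}w_l$ therefore depends on how the token is distributed across samples, and not on its overall frequency. The effect resembles inverse frequency weighting in information retrieval [17].

**Corollary 1 (Fates of distinct and common tokens).** *Consider $K$ sequence classes. Let $D_n$ be the set of distinct tokens of class $n$, and let $P_{\min}$ be the smallest probability of a distinct token in its class. Assume $e^{2C}\ge2/P_{\min}$.*

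- **(a)** *If all $|D_n|\ge d\ge1$, then $\gamma_C\ge2\sqrt d\,(1-2e^{-2C}/P_{\min})$, for any queries and any overlap.*
- **(b)** *Suppose there is one query, all $|D_n|=d\ge1$, and each common token has the same probability in every class. Then every maximizer satisfies*
$$
\big\|f_n-\mathbf 1_{D_n}/\sqrt d\big\|_2^2\le2e^{-2C}/P_{\min}^3\qquad\text{for all }n.
$$

The proofs are in Appendix B. AdamW thus suppresses these common tokens, as SGD does in [1]. But SGD widens the frequency gaps between distinct tokens [1, Theorem 3], while AdamW closes them.

## 6 Scan or Spread: Which Tokens Survive

In natural text, few tokens are impossible in a given context. We therefore consider $K$ sequence classes with one query, arbitrary positive class weights, and all $\mathbb P(l|n)>0$. Let $M\ge K(K+1)/2$, and define the *profile* of token $l$ by
$$
\xi_l=(\mathbb P(l|1),\dots,\mathbb P(l|K))^\top.
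$$
Call the classes *generic* if any $K$ profiles are linearly independent and any $K(K+1)/2$ of the matrices $\xi_l\xi_l^\top$ are linearly independent. This holds for almost all choices of the distributions.

We compare AdamW with gradient descent on
$$
L_\lambda=L+\tfrac\lambda2\big(\|Y\|_F^2+\nu\|z\|_2^2\big),\qquad \nu>0\text{ fixed}.
$$
Every limit point of its gradient flow is a critical point, whatever the two learning rates are.

**Theorem 3 (Sparsity depends on the optimizer).** *Let the classes be generic.*

- **(a)** *The AdamW limit $w^\infty$ has at least $M-K+1$ nonzero entries.*
- **(b)** *Take any critical points of $L_\lambda$ with $\lambda\to0$, and let $\hat w$ be a limit point of $e^z/\|e^z\|_2$. There is a nonzero symmetric matrix $Q$ such that $\xi_l^\top Q\xi_l\le0$ for all $l$, with equality whenever $\hat w_l>0$. Hence $\hat w$ has at most $K(K+1)/2-1$ nonzero entries.*
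- **(c)** *If $K=2$, then $\hat w$ is supported on the two tokens with the largest and smallest ratio $\mathbb P(l|1)/\mathbb P(l|2)$, however rare they are.*

The proof is in Appendix C. The same architecture and data thus give sparse attention under one optimizer and dense attention under the other.

## 7 Discussion and Limitations

**The geometry and the shared rows.** Theorem 1 measures the decoder in $\ell_\infty$ and does not optimize over shared rows. Unless P = NP, no polynomial-time optimizer can remove either restriction.

**Theorem 4 (Hardness).** *Let $K=2$, with $e^C$ and the sequence length polynomial in $M$.*

- **(a)** *With one query, it is NP-hard to approximate the largest margin over $\|Y\|_F\le1$, $\|Z\|_\infty\le C$ within any constant factor.*
- **(b)** *With several queries, it is NP-hard to distinguish whether the largest margin over $\|Y\|_\infty\le1$, $\|Z\|_\infty\le1$ is at least $1$ or at most $0$.*

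The proof is in Appendix D. Xie and Li [2] conjecture that Adam benefits from losses that behave better in the $\ell_\infty$ geometry. For this model, the choice of geometry separates a tractable problem from an NP-hard one.

**Scope.** Our results concern full-batch updates, small steps, positive weight decay and the $(Y,Z)$ parameterization. The step count is exponential in the logit range $C$. In Corollary 1 this means polynomial in $1/P_{\min}$. The factor $\chi$ makes Theorem 1(a) uninformative when label noise keeps $L^\star$ large. We do not explain the dependence on large Adam learning rates observed in [1, Figure 5].

## 8 Conclusion and Future Work

In a 1-layer Transformer with one query, AdamW maximizes the margin globally on arbitrary separable data. Its attention cancels token frequency and is dense on generic overlapping classes, where gradient descent becomes sparse. Open questions include whether this survives minibatch noise, whether weight decay on attention can be dropped, and whether the running time can be polynomial in $C$.

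## References

[1] Y. Tian, Y. Wang, B. Chen, S. Du. Scan and Snap: Understanding training dynamics and token composition in 1-layer Transformer. NeurIPS 2023.

[2] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454.

[3] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

[4] C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS 2024.

[5] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.

[6] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.

[7] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.

[8] Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. arXiv:2403.08081.

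[9] D. Wu, A. Shevchenko, S. Oymak, M. Mondelli. Attention with trained embeddings provably selects important tokens. arXiv:2505.17282.

[10] R. Huang, Y. Liang, J. Yang. Non-asymptotic convergence of training Transformers for next-token prediction. arXiv:2409.17335.

[11] Y. Tian, Y. Wang, Z. Zhang, B. Chen, S. Du. JoMA: Demystifying multilayer Transformers via joint dynamics of MLP and attention. ICLR 2024.

[12] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[13] A. Charnes, W. W. Cooper. Programming with linear fractional functionals. Naval Research Logistics Quarterly, 1962.

[14] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[16] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR 2019.

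[17] K. Spärck Jones. A statistical interpretation of term specificity and its application in retrieval. Journal of Documentation, 1972.

[18] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.

[19] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

## A Proof of Section 4

We write $\mathrm dF[\Delta]$ for a directional derivative. For a sample with query $m$, the numbers $q_l=f_l^p$ form a probability vector, and
$$
\mathrm df_l[\Delta]=f_l\big(\Delta z_{ml}-\langle q,\Delta z_m\rangle\big).\tag{2}
$$
Also $\|f\|_1\le\sqrt M$. Hence $\gamma_C\le2\sqrt M$, and on $\mathcal B$ every sample has $\ell\le\ell_{\max}:=\log K+2B\sqrt M$.

### A.1 Proof of Lemma 1

Stars denote quantities at $\theta^*$.

**Step 1: a feasible direction.** Put $\rho_{ml}=e^{z^*_{ml}-z_{ml}}\in[e^{-2C},e^{2C}]$. For each token $l$, choose a query $m(l)$ with which it occurs, or any query if it never occurs. Define
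$$
\Delta z_{ml}=\rho_{ml}-1,\qquad \Delta y_l=\rho_{m(l),l}\,(y_l^*-y_l).
$$
Each coordinate of $\Delta$ is the corresponding coordinate of $\theta^*-\theta$ times a factor in $[0,e^{2C}]$. Since $\mathcal B$ is a box, $\theta+e^{-2C}\Delta\in\mathcal B$. Therefore
$$
-\mathrm dL[\Delta]\le e^{2C}\,\mathrm{Gap}(\theta).\tag{3}
$$

**Step 2: the change of the outputs.** Fix a sample $(x,m,n)$ and write $\rho_l=\rho_{ml}$. If $x_l>0$, then either $m(l)=m$, or $l$ is shared and $y_l^*=y_l$. In both cases $\Delta y_l=\rho_l(y_l^*-y_l)$. Put
$$
a=\Big(\sum_lq_l\rho_l^p\Big)^{1/p}=\frac{\|x\circ e^{z_m^*}\|_p}{\|x\circ e^{z_m}\|_p},\qquad b=\sum_lq_l\rho_l.
$$
Jensen's inequality gives $e^{-2C}\le b\le a\le e^{2C}$. Also $\rho_lf_l=af_l^*$. By (2),
$$
\mathrm do[\Delta]=\sum_lf_l\rho_l(y_l^*-y_l)+\sum_lf_l(\rho_l-b)y_l=a\,o^*-b\,o.
$$

**Step 3: the change of the loss.** Let $H\ge0$ be the entropy of $\alpha$. For any output vector $o'$, Gibbs' inequality gives
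$$
\langle e_n-\alpha,o'\rangle\ge H-\ell(o'),\tag{4}
$$
with equality at $o'=o$. Thus
$$
-\mathrm d\ell[\Delta]=\langle e_n-\alpha,\,ao^*-bo\rangle\ge(a-b)H+b\ell-a\ell^*\ge e^{-2C}\ell-e^{2C}\ell^*.
$$
Averaging and using (3) proves the lemma with $e^{4C}$ in place of $\chi$.

**Step 4: positive data.** Let $R<\infty$. We may assume $L(\theta)>eR^2(1+\ell_{\max})L(\theta^*)$, since otherwise the remaining bound is immediate.

Apply (4) to $o'=o^*-e_n$. Since $\log(1+es)\le e\log(1+s)$ for $s\ge0$, we have $\ell(o')\le e\ell^*$. Also $1-\alpha_n=1-e^{-\ell}\ge\ell/(1+\ell_{\max})$. The computation in Step 3 now gives
$$
-\mathrm d\ell[\Delta]\ge b\ell+a\Big(\frac{\ell}{1+\ell_{\max}}-e\ell^*\Big).
$$
The values of $a$ on two samples differ by a factor of at most $R^2$. So the second term has nonnegative mean. Hence $-\mathrm dL[\Delta]\ge e^{-2C}L(\theta)$, and (3) gives $L(\theta)\le e^{4C}\mathrm{Gap}(\theta)$. ∎

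### A.2 Smoothness relative to the loss

Let $\|\theta\|_{\mathcal B}=\max(\|Y\|_\infty/B,\|Z\|_\infty/C)$. Its dual norm is $\|g\|_*=B\|g^Y\|_1+C\|g^Z\|_1$.

**Lemma 2.** *Let $\theta,\theta'\in2\mathcal B$ and $\delta=\|\theta-\theta'\|_{\mathcal B}$. Then*
$$
\|\nabla L(\theta)\|_*\le10A\min(L(\theta),1),\qquad L(\theta')\le e^{10A\delta}L(\theta),
$$
$$
\|\nabla L(\theta')-\nabla L(\theta)\|_*\le132A^2\delta\, e^{10A\delta}L(\theta).
$$

*Proof.* Take derivatives in directions of norm at most $1$. For $x_l>0$, the first derivative of $\log f_l$ has absolute value at most $2C$. Its second derivative is $-p$ times a covariance under $q$, with absolute value at most $2C^2$. Hence $|\mathrm df_l|\le2Cf_l$ and $|\mathrm d^2f_l|\le6C^2f_l$. It follows that $|\mathrm do_k|\le5A$ and $|\mathrm d^2o_k|\le16A^2$.

The gradient of $\ell$ in $o$ has $\ell_1$ norm $2(1-\alpha_n)$. Its Hessian is the covariance under $\alpha$, and
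$$
\mathrm{Var}_\alpha(h)\le\sum_k\alpha_k(h_k-h_n)^2\le4(1-\alpha_n)\|h\|_\infty^2.
$$
Since $1-\alpha_n\le\min(\ell,1)$, we obtain $|\mathrm d\ell|\le10A\min(\ell,1)$ and $|\mathrm d^2\ell|\le132A^2\ell$. Average over samples and integrate along the segment from $\theta$ to $\theta'$. ∎

### A.3 Properties of the AdamW update

Below, constants in $O(\cdot)$ depend only on $\beta_1,\beta_2$. Assumption 1 implies $\bar\tau A^2\Lambda\le c$. Write $L_t=L(\theta_t)$.

**Lemma 3.** *Under Assumption 1, for all $t$:*

- **(a)** *$\|\theta_t\|_{\mathcal B}\le1+O(\bar\tau\Lambda)\le1+A^{-2}$, and $\|\theta_{t+1}-\theta_t\|_{\mathcal B}=O(\bar\tau)$.*
- **(b)** *Entrywise, $g_tu_t\ge|g_t|-\Gamma(4E_t+\epsilon)$, for some $E_t\ge0$ with $\|E_t\|_*=O(\bar\tau A^2L_t)$.*

*Proof.* **(a)** Fix a coordinate. Starting from zero, define
$$
\bar v_t=\beta_1\bar v_{t-1}+(1-\beta_1)g_t^2,\qquad \tilde v_t=\beta_1\tilde v_{t-1}+(1-\beta_1)v_t.
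$$
Then $\bar v_t=\Gamma^2v_t-(\Gamma^2-1)\tilde v_{t-1}$, because both sides satisfy the same recursion.

Jensen's inequality gives $\hat\mu_t^2\le\bar v_t/(1-\beta_1^t)$. Since $\beta_1\le\beta_2$, we also have $\hat v_t\ge v_t/(1-\beta_1^t)$. With $\epsilon_0=(1-\beta_1)\epsilon^2$, this yields
$$
u_t^2\le\frac{\bar v_t+\epsilon_0}{v_t+\epsilon_0}=1+(\Gamma^2-1)\Big(1-\frac{\tilde v_{t-1}+\epsilon_0}{v_t+\epsilon_0}\Big)\le\Gamma^2.
$$
By concavity of the logarithm,
$$
1-\frac{\tilde v_{t-1}+\epsilon_0}{v_t+\epsilon_0}\le\log\frac{v_t+\epsilon_0}{\tilde v_{t-1}+\epsilon_0}\le\frac1{1-\beta_1}\log\frac{\tilde v_t+\epsilon_0}{\tilde v_{t-1}+\epsilon_0}.
$$
Therefore
$$
|u_t|\le\frac{1+u_t^2}2\le1+\psi_t-\psi_{t-1},\qquad \psi_t:=\frac{\Gamma^2-1}{2(1-\beta_1)}\log\Big(1+\frac{\tilde v_t}{\epsilon_0}\Big)\ge0.
$$

Let $s_t$ be the parameter divided by its radius, $B$ or $C$. It obeys $s_{t+1}=(1-\tau')s_t-\tau'u_t$ with $\tau'\in\{\tau,\bar\tau\}$. Induction from $|s_1|\le1$ gives $|s_{t+1}|\le1+\tau'\psi_t$.

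If $\theta_1,\dots,\theta_t\in2\mathcal B$, Lemma 2 bounds their gradient entries by $10A$, so $\psi_t=O(\Lambda)$. For small $c$ this gives the stated bound on $\theta_{t+1}$, which is again in $2\mathcal B$. The step length is at most $(2+\Gamma)\bar\tau$.

**(b)** Put $E_t=\sum_{j=1}^{t-1}\beta_2^{j/2}|g_{t-j}-g_t|$. By (a) and Lemma 2,
$$
\|g_{t-j}-g_t\|_*\le O(\bar\tau A^2L_t)\,j\,e^{O(\bar\tau A)j}.
$$
For small $c$ the weighted series converges geometrically, giving $\|E_t\|_*=O(\bar\tau A^2L_t)$.

The quantities $\hat\mu_t$ and $\hat v_t$ are averages of $g_{t-j}$ and $g_{t-j}^2$, with weights at most $\beta_1^j$ and $\beta_2^j$. The triangle inequality gives
$$
|\hat\mu_t-g_t|\le E_t,\qquad \big|\sqrt{\hat v_t}-|g_t|\big|\le E_t.
$$
Consequently,
$$
|\hat\mu_t|-\hat\mu_tu_t=|u_t|\big(\sqrt{\hat v_t}+\epsilon-|\hat\mu_t|\big)\le\Gamma(2E_t+\epsilon).
$$
Replacing $\hat\mu_t$ by $g_t$ on the left costs at most $(1+\Gamma)E_t\le2\Gamma E_t$. ∎

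### A.4 Proof of Theorem 1

The bound on the iterates is Lemma 3(a).

**(a)** For coordinate $j$, let $R_j\in\{B,C\}$ be its radius, $\eta_j$ its learning rate, and $\tau_j=\eta_j/R_j$. Taylor's formula and Lemmas 2 and 3 give
$$
L_{t+1}\le L_t-\sum_j\tau_j\big(R_j|g_{t,j}|+g_{t,j}\theta_{t,j}\big)+O(\bar\tau^2A^2L_t)+\Gamma\epsilon\sum_j\eta_j.
$$

Let $\bar\theta$ be $\theta_t$ clipped to $\mathcal B$, and let $\bar g=\nabla L(\bar\theta)$. Then $\|\theta_t-\bar\theta\|_{\mathcal B}=O(\bar\tau\Lambda)$. Replacing $(g_t,\theta_t)$ by $(\bar g,\bar\theta)$ changes the first sum by at most
$$
\bar\tau\big(2\|g_t-\bar g\|_*+\|g_t\|_*\|\theta_t-\bar\theta\|_{\mathcal B}\big)=O(\bar\tau^2A^2\Lambda L_t).
$$
The terms $R_j|\bar g_j|+\bar g_j\bar\theta_j$ are nonnegative and add up to $\mathrm{Gap}(\bar\theta)$. So the new sum is at least $\tau\,\mathrm{Gap}(\bar\theta)$.

By the definition of $L^\star$, some $\theta^*\in\mathcal B$ has the same shared rows as $\bar\theta$ and loss at most $L^\star$. Lemma 1 gives
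$$
\mathrm{Gap}(\bar\theta)\ge e^{-4C}\big(L(\bar\theta)-\chi L^\star\big).
$$
Also $L(\bar\theta)\ge(1-O(\bar\tau A\Lambda))L_t$ by Lemma 2.

The total error is $O(\bar\tau^2A^2\Lambda L_t)$. By Assumption 1, this is at most $\frac12\tau e^{-4C}L_t$ for small $c$. Since $\sum_j\eta_j=M(K\eta_Y+M\eta_Z)$, we conclude that
$$
L_{t+1}\le\big(1-\tfrac12\tau e^{-4C}\big)L_t+\tfrac12\tau e^{-4C}\big(2\chi L^\star+\epsilon'\big).
$$
Iterating proves (a).

**(b)** Any choice of shared rows can be completed in $\mathcal B$ to have margin at least $B\gamma_C$. Hence $L^\star\le Ke^{-B\gamma_C}$.

We also have $L_1\le\ell_{\max}\le Ke^{B\sqrt M}$ and $\gamma_C\le2\sqrt M$. For the stated $t$ and $\epsilon'$, the first and last terms in (a) are therefore each at most $Ke^{-B\gamma_C}$. So $L_{t+1}\le4K\chi e^{-B\gamma_C}$.

Every sample now has $\ell\le\frac12e^{D-B\gamma_C}\le\frac12$. For each $k\ne n$,
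$$
e^{o_k-o_n}\le e^\ell-1\le2\ell\le e^{D-B\gamma_C}.\qquad∎
$$

## B Proof of Section 5

### B.1 Proof of Theorem 2

Put $V=\mathrm{diag}(w)Y$. The feasible set becomes the compact convex set
$$
\Omega=\{(V,w):\ w\in[e^{-C},e^C]^M,\ |V_{lk}|\le w_l\}.
$$
For $k\ne n_i$, define
$$
h_{ik}(V,w)=x_i^\top V(e_{n_i}-e_k)-\gamma_C\|x_i\circ w\|_2.
$$
This equals $N_i(o_{n_i}-o_k-\gamma_C)$, and it is concave because $\gamma_C>0$. We have $\max_\Omega\min_{i,k}h_{ik}=0$, and the maximizers are the points where all $h_{ik}\ge0$.

**(a)** The claim about limit points follows from Theorem 1, since the margin is continuous and positively homogeneous in $Y$.

Suppose no sample is tight. For each $i$, choose a maximizer at which $h_{ik}>0$ for all $k$. At the average of these points every $h_{ik}$ is positive, which is impossible.

Suppose two maximizers give sample $i$ different attention patterns. The two vectors $x_i\circ w$ are then not proportional. By the strict triangle inequality, all $h_{ik}$ for that sample are positive at the midpoint. So sample $i$ is not tight.

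**(b)** By the minimax theorem, there is a probability vector $(a_{ik})$ with $\sum a_{ik}h_{ik}\le0$ on $\Omega$. Every maximizer attains equality. For fixed $w$, the largest value of this sum over $V$ is
$$
\Phi(w)=\sum_lw_lU_l-\gamma_C\sum_ia_i\|x_i\circ w\|_2,\qquad U_l=\Big\|\sum_ix_{il}r_i\Big\|_1.
$$
Thus the $w$ of any maximizer maximizes $\Phi$ on the cube. Its partial derivatives are
$$
\partial_l\Phi=U_l-w_l\,\gamma_C\sum_ia_ix_{il}^2/N_i.
$$
This derivative is zero in the interior, nonnegative at $w_l=e^C$, and nonpositive at $w_l=e^{-C}$. These conditions are (1).

**(c)** For positive data, the margin extends continuously to all $w$ in the closed simplex. Every interior point is representable for large $C$. So the maximum over this simplex and $\|Y\|_\infty\le1$ is $\gamma_\infty$.

Repeat the argument of (a) with the simplex in place of the cube. Some sample has the same pattern at all maximizers. Its counts are positive, so that pattern determines a unique $w^\infty$. Since $D/B\to0$ and $\gamma_C\to\gamma_\infty$, Theorem 1 and compactness give convergence to $w^\infty$.

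Repeating (b) gives $\Phi\le0$ on the simplex and $\Phi(w^\infty)=0$. By homogeneity, $w^\infty$ maximizes $\Phi$ on the whole nonnegative orthant. If $w_l^\infty>0$, then $\partial_l\Phi=0$. If $w_l^\infty=0$, then $U_l=\partial_l\Phi\le0$, so $U_l=0$. Both cases give (1) without clipping.

Finally, a rescaling of token counts can be absorbed into $w$. It changes neither the set of available patterns nor the optimal ones. ∎

### B.2 Proof of Corollary 1

Put $\delta=e^{-2C}/P_{\min}\le\frac12$. For $l\in D_n$, set $w_l=e^CP_{\min}/\mathbb P(l|n)$, $Y_{ln}=1$, and $Y_{lk}=-1$ for $k\ne n$. Set $w_l=e^{-C}$ for all other tokens, and use this $w$ for every query. Then
$$
x_n\circ w=e^CP_{\min}(\mathbf 1_{D_n}+\zeta_n),
$$
where $\zeta_n$ is supported on common tokens and $\|\zeta_n\|_1\le\delta$.

**(a)** Whatever the remaining decoder rows are, class $n$ has margin at least
$$
\frac{2(|D_n|-\delta)}{\sqrt{|D_n|+\delta^2}}\ge2\sqrt d\,(1-2\delta).
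$$

**(b)** Setting the remaining rows to zero gives $\gamma_C\ge2\sqrt d\,(1-\delta^2/2)$.

Now take any maximizer and put $c_n=\langle f_n,\mathbf 1_{D_n}/\sqrt d\rangle\le1$. Add the margin inequalities for $n$ against $k$ and for $k$ against $n$, with weights $N_n$ and $N_k$. The common tokens cancel, leaving
$$
\gamma_C(N_n+N_k)\le\sum_l(x_{nl}-x_{kl})w_l(Y_{ln}-Y_{lk})\le2\sqrt d\,(N_nc_n+N_kc_k).
$$
Hence $2(1-c_n)\le\delta^2(1+N_k/N_n)$. Since $N_k\le e^C$ and $N_n\ge e^{-C}P_{\min}$, the right side is at most $2e^{-2C}/P_{\min}^3$. The left side is the squared distance in the statement. ∎

## C Proof of Section 6

**(a)** Generic classes have different distributions. Taking $z=0$ and the $k$-th column of $Y$ equal to $f_k$ gives a positive margin, so Theorem 2(c) applies.

It shows that $w_l^\infty=0$ exactly when $\xi_l$ lies in the kernel of the nonzero matrix $[r_1,\dots,r_K]$. A proper subspace contains at most $K-1$ generic profiles.

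**(b) Step 1: critical point equations.** Let $\pi_n$ be the weight of class $n$, and let $o^n,\alpha^n$ be its output and prediction vectors. Put
$$
s_n=\pi_n(e_n-\alpha^n)/\lambda\in\mathbf 1^\perp,\qquad G_{nk}=\langle f_n,f_k\rangle>0.
$$
Stationarity in $Y$ gives $y_l=\sum_nf_{nl}s_n$, and so $o^n=\sum_kG_{nk}s_k$. By (2), stationarity in $z$ gives
$$
\nu z_l=\sum_n\big(f_{nl}\langle y_l,s_n\rangle-f_{nl}^2\langle o^n,s_n\rangle\big)=\sum_{n,k}J_{nk}f_{nl}f_{kl},\tag{5}
$$
where
$$
J_{nk}=\langle s_n,s_k\rangle\quad(n\ne k),\qquad J_{nn}=-\sum_{k\ne n}G_{nk}J_{nk}.
$$
Summing (5) over $l$ gives $\sum_lz_l=0$.

**Step 2: $\|J\|_F\to\infty$.** Let $\sigma_n=(s_n)_n>0$. Since $(s_k)_n<0$ for $k\ne n$, we have $o^n_n\le\sigma_n$. The entries of $o^n$ sum to zero, so some $k\ne n$ has $o^n_n-o^n_k\le2\sigma_n$. Therefore
$$
\lambda\sigma_n=\pi_n(1-\alpha^n_n)\ge\frac{\pi_n}{1+e^{2\sigma_n}}.
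$$
As $\lambda\to0$, this forces $\sigma_n\to\infty$ for every $n$.

The $K$ unit vectors $s_n/\|s_n\|_2$ lie in a space of dimension $K-1$. Their Gram matrix is singular, so it has an off-diagonal entry of absolute value at least $1/(K-1)$. Hence $\|J\|_F\to\infty$.

**Step 3: the limiting support.** Pass to a subsequence along which $w/\|w\|_2\to\hat w$ and $J/\|J\|_F$ converges. Define
$$
Q^\lambda_{nk}=\frac{J_{nk}\|w\|_2^2}{\|J\|_FN_nN_k},\qquad b_\lambda=\frac{\|J\|_F}{\|w\|_2^2}.
$$
The ratios $N_n/\|w\|_2$ have positive limits, so $Q^\lambda\to Q\ne0$. Equation (5) becomes
$$
\nu z_l=b_\lambda\,e^{2z_l}\,\xi_l^\top Q^\lambda\xi_l.\tag{6}
$$

Suppose $\xi_l^\top Q\xi_l>0$ for some $l$. Since $ze^{-2z}$ is bounded above, (6) shows that $b_\lambda$ is bounded. Applying (6) to the negative logits shows that all logits are bounded below. They sum to zero, so they are also bounded above. Then $\|J\|_F=b_\lambda\|w\|_2^2$ is bounded, contradicting Step 2.

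Thus $\xi_l^\top Q\xi_l\le0$ for all $l$. Summing (6), dividing by $\|J\|_F$ and passing to the limit gives $\sum_l\hat w_l^2\,\xi_l^\top Q\xi_l=0$. So equality holds on the support of $\hat w$.

Any $K(K+1)/2$ of the matrices $\xi_l\xi_l^\top$ span the symmetric matrices. They cannot all be orthogonal to $Q$, which proves the support bound.

**(c)** For $K=2$ we have $J_{12}<0$ and $J_{11}=J_{22}=-G_{12}J_{12}$. The limit of $G_{12}$ is positive, so $Q_{11}>0$. The polynomial $Q_{11}t^2+2Q_{12}t+Q_{22}$ is therefore strictly convex. It is nonpositive at every ratio $t=\mathbb P(l|1)/\mathbb P(l|2)$. Among these ratios, it can vanish only at the largest and the smallest. ∎

## D Proof of Section 7

**(a)** Minimum hitting set is NP-hard to approximate within any constant factor [18]. Take an instance with universe $[M]$, nonempty sets, and optimum $h$. For each set $E$ and each $u\in E$, create a sample with label $1$ and counts
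$$
x^{E,u}=2Me_u+\sum_{v\in E\setminus\{u\}}e_v.
$$
Set $e^{2C}=3M$ and $y=Y(e_1-e_2)$. The largest Euclidean margin equals $\sqrt{2/W}$, where
$$
W=\min\{\|y\|_2^2:\ \|z\|_\infty\le C,\ \langle f,y\rangle\ge1\text{ on all samples}\}.
$$
It suffices to prove $h/4\le W\le2h$.

For the lower bound, $y=\mathbf 1$ is feasible, so an optimal $y$ has $\|y\|_1\le\sqrt{MW}\le M$. In each $E$, choose $u$ with the largest logit. On $x^{E,u}$, every $v\ne u$ has $f_v\le1/(2M)$, and hence $1\le|y_u|+\frac12$. So $\{u:|y_u|\ge\frac12\}$ is a hitting set, and $W\ge h/4$.

For the upper bound, let $S$ be a minimum hitting set. Put $z=C$ on $S$ and $z=-C$ elsewhere. In each sample, the part of $x\circ e^z$ outside $S$ has norm at most $3Me^{-C}=e^C$. The part inside $S$ has norm at least $e^C$. Thus $\sum_{l\in S}f_l\ge1/\sqrt2$, and $y=\sqrt2\,\mathbf 1_S$ is feasible.

**(b)** Satisfiability is NP-complete for clauses with at most three literals that are all positive or all negative [19, problem LO2]. Create one token for each variable and one query for each clause. The clause's sample contains each of its variables once. Its label is $1$ for a positive clause and $2$ for a negative clause.

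Given a satisfying assignment, set $y_l=(1,-1)$ for true variables and $y_l=(-1,1)$ for false ones. Each query gives logit $1$ to one satisfying variable and $-1$ to all other tokens. Every margin is then at least
$$
\frac{2(1-2e^{-2})}{1+2e^{-2}}>1.
$$

Conversely, suppose the margin is positive. Each positive clause then contains a variable with $Y_{l1}>Y_{l2}$, and each negative clause contains one with $Y_{l1}<Y_{l2}$. Setting $l$ to true exactly when $Y_{l1}>Y_{l2}$ satisfies the formula. ∎
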